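\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pval}{$p$\,-value}
\newcommand{\eps}{\epsilon}
\newcommand{\ka}{\kappa}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SP}{S_{\Phi}}
\newcommand{\be}{\bm{e}}

\begin{document}
\title{Global Signal Significance with a Fitted Background\\ of High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the global \pval{} of a likelihood ratio search over $M$ signal shapes when the background is an unknown linear combination of $d$ templates, fitted to the same $n$ events. The coefficients are unconstrained, and all shapes are bounded relative to the true background. Let $m$ be the effective number of events in the narrowest feature that a fit can resolve, defined as the reciprocal of the largest leverage. We prove that the global \pval{} at a level $z\ge1$ agrees with that of the Gaussian random field determined by the true background, with a \emph{relative} error of order
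\[
\big(z^2\log^9(nM)/m\big)^{1/8}+z\sqrt{d/m^3},
\]
whenever this quantity is small. The constants are absolute, and nothing is assumed about the smoothness or geometry of the signal family. When $m$ is of order $n/d$ and $M$ is polynomial in $n$, the uncorrected statistic therefore tolerates $d=o(n^{3/4})$ background parameters at any fixed level, beyond the usual barrier at $n^{1/2}$. Examples show that neither $z^2/m\to0$ nor $z^2d/m^3\to0$ can be dispensed with. For a single signal we also bound the error in the reported significance, uniformly up to a small multiple of $\sqrt m$ standard deviations.
\end{abstract}

\section{Introduction}

A search for a new particle usually fits a signal and a background to the data at each point of a grid of masses and widths, and reports the largest signed likelihood ratio (LR) statistic. The look elsewhere effect is then accounted for by treating these statistics as a Gaussian random field \cite{Davies,GV,AT}; see \cite{GRL} for a recent review. The justification for this step is convergence in distribution at a fixed level in a fixed model, for which \cite{Ekvall} gives a recent general treatment. A claim of discovery needs more. The \pval{} is tiny, so only its relative error matters. The signals can be narrow, so few events may lie under each of them. Finally, the background is fitted, often with many parameters.

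Volobouev and Trindade \cite{VT} examined the first two issues for one signal and a known background. Their Edgeworth expansions and simulations show that the LR statistic is much closer to normal at $5\sigma$ than the Wald and score statistics, in line with the cumulant results of Mykland \cite{Mykland}. Their goal was to assess the random field method, for which they propose an adjustment without proof. They leave nuisance parameters in the background aside. In this paper we give conditions under which the whole procedure is correct, with the scan and the background fit both included.

We consider independent events $X_1,\dots,X_n$ and, for $j=1,\dots,M$, the model
\begin{equation}\label{eq:model}
p(x\,|\,\alpha,w)=\alpha s_j(x)+\sum_{l=1}^d w_lb_l(x),\qquad \alpha+\sum_{l=1}^dw_l=1,
\end{equation}
where the signals $s_j$ and the background templates $b_l$ are known densities. The null hypothesis is $\alpha=0$. Polynomial, spline and histogram backgrounds have this form, and the data may be binned or unbinned. The case $d=M=1$ is the model of \cite{VT}.

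Earlier work falls into two groups. In the first, relative tail approximations are obtained by exponential tilting for fields with a specified local structure and a parameter of fixed dimension \cite{RS,CL,Chamandy}. Approximations that need no such structure are available for maxima of sums \cite{CCK,KMB}. For a skewed sum, however, the Gaussian tail already fails at $z$ of order $n^{1/6}$.

The second group concerns many nuisance parameters. Maximum likelihood inference generally breaks down once $d$ is of order $n^{1/2}$ \cite{Portnoy,AS,Lin}. A jackknife correction extends the range to about $n^{2/3}$ \cite{Lin}. For models with $d$ independent strata of size $m$, Sartori \cite{Sartori} obtains the condition $d=o(m)$ for the profile likelihood and $d=o(m^3)$ for the modified profile likelihood.

We show that in model \eqref{eq:model} the \emph{unmodified} profile likelihood attains the rate $d=o(m^3)$, with no stratification. Moreover, the approximation holds in relative error, for the maximum over an arbitrary finite family of signals, as long as $z^2d/m^3$ and $z^2\log^9(nM)/m$ are small. The starting point is an entry in Table~2 of \cite{VT}: the estimated signal fraction has no first-order bias. A related property of empirical likelihood was found by Newey and Smith \cite{NS}. We trace it to a cancellation that holds sample by sample and in every dimension.

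Section~\ref{sec:tech} defines the statistics and describes the techniques. Section~\ref{sec:main} states the main theorems and derives them from two propositions, which are proved in the appendices. Section~\ref{sec:example} gives the examples that delimit the range of validity. We close with a discussion.

\section{Profile Likelihood Inference Techniques}\label{sec:tech}

Let $b=\sum_l w_l^0b_l$ be the true density, taken to be positive on the sample space. We write $P$ and $\E$ for probability and expectation under $b$, and $\|f\|^2=\E f^2$. We assume that the ratios $b_l/b$ and $s_j/b$ are bounded, and that $b_1,\dots,b_d,s_j$ are linearly independent for each $j$. The normal density and survival function are $\varphi$ and $\SP$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are also absolute. We take $n\ge3$.

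The backgrounds in \eqref{eq:model} are the functions $b(1+f)$, where $f$ ranges over a $(d-1)$-dimensional space $V$ of functions with mean zero. Let $g_j$ be the component of $s_j/b-1$ orthogonal to $V$, scaled to have $\|g_j\|=1$. Model \eqref{eq:model} then becomes $b(1+ag_j+f)$ with $f\in V$, where $a$ is a positive multiple of $\alpha$. Put $\ell(f)=\sum_{i\le n}\log(1+f(X_i))$ and
\begin{equation}\label{eq:R}
R_j=\operatorname{sgn}(\hat a)\,\Big\{2\Big(\max_{V+\R g_j}\ell-\max_V\ell\Big)\Big\}^{1/2}.
\end{equation}
As in \cite{VT}, the coefficients are not restricted to $[0,1]$. The fitted density need only be positive at the observed events. If a maximum in \eqref{eq:R} is not uniquely attained, $R_j$ may be assigned any value. The random field method replaces $(R_j)$ by the centered Gaussian vector $(G_j)$ with covariance $\varrho_{jk}=\E[g_jg_k]$.

The \emph{effective event count} is any number $m>0$ such that
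\begin{equation}\label{eq:m}
\sup_x f(x)^2\le\frac nm\,\|f\|^2\qquad\text{for all } f\in V+\R g_j \text{ and all } j.
\end{equation}
For binned data, the smallest expected bin count is an admissible choice. For a narrow Gaussian peak of width $\sigma$, away from the endpoints of a flat known background on $[0,1]$, one can take $m\approx\sqrt\pi\,n\sigma$. An orthonormal basis $\phi$ of $V+\R g_j$ satisfies $|\phi(x)|^2\le n/m$, so $m\le n/d$ always. We abbreviate
\[
\ka=n/m,\qquad \beta=\sqrt{d/m^3},\qquad L=\log(nM),\qquad \eps=z/\sqrt m .
\]

Let $z\ge1$ with $\eps$ small. The function $K_j(a)=\E[(1+ag_j)\log(1+ag_j)]$ is increasing for $0\le a\sqrt\ka\le1/2$, and there it equals $\frac12a^2(1+O(a\sqrt\ka))$. We can thus define $a_j>0$ by $nK_j(a_j)=z^2/2$, and
\begin{equation}\label{eq:a}
a_j=\frac z{\sqrt n}\,(1+O(\eps)),\qquad |a_jg_j|\le2\eps .
\end{equation}
Let $Q_j$ be the law with density $p_j=1+a_jg_j$ with respect to $P$, and let
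\[
T_j=\sum_{i=1}^n\log p_j(X_i)
\]
be the log-likelihood ratio of $Q_j$ to $P$. The argument has two stages.
\begin{description}
\item[Stage 1.] The event $R_j\ge z$ is replaced by $T_j\ge z^2/2$. We start from a much larger sample and delete events one at a time. The fitted quantities turn out to be reverse martingales up to a very small drift. The link between deletion and reverse martingales is familiar from the theory of the jackknife \cite{Sen}.
\item[Stage 2.] The vector $(T_j)$ is replaced by $(zG_j-z^2/2)$. Both are vectors of log-likelihood ratios, so the change of measure of Siegmund and Yakir \cite{SY} applies to both. We combine it with a multiplicative form of Lindeberg's replacement method, smoothing the maximum as in \cite{CCK}.
\end{description}

We use two standard inequalities. Freedman's inequality \cite{Freedman} states that a martingale started at zero, with increments bounded by $B$ and total conditional variance at most $v$, exceeds $C(\sqrt{v\nu}+B\nu)$ in absolute value with probability at most $2e^{-\nu}$. Bernstein's inequality \cite[Theorem~1.6]{Tropp} gives the same bound for the norm of a sum of independent centered $d_1\times d_2$ matrices $Z_i$ of norm at most $B$. In that case $v=\max(\|\sum\E Z_iZ_i^{T}\|,\|\sum\E Z_i^{T}Z_i\|)$, and the exceptional probability is $(d_1+d_2)e^{-\nu}$. Norms of matrices are operator norms.

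\section{Approximated Global and Local $\bm p$\,-Values}\label{sec:main}

\subsection{Main results}

\begin{theorem}[Global \pval{}]\label{thm:global}
There are absolute constants $c,C$ such that, in the setting of section~\ref{sec:tech}, if $z\ge1$ and
\[
\cE:=\Big(\frac{z^2L^9}{m}\Big)^{1/8}+z\sqrt{\frac d{m^3}}\le c,
\]
then
\[
\left|\frac{P(\max_jR_j\ge z)}{P(\max_jG_j\ge z)}-1\right|\le C\cE .
\]
\end{theorem}

The covariance matrix may be singular, and the signals may differ in location, width and shape. Since $M$ enters through its logarithm, the grid may be very fine. Every bound for the Gaussian field now transfers to the actual search. For instance, apply Davies' bound \cite{Davies} along the great-circle arcs that join $g_1,\dots,g_M$. Under the hypotheses of the theorem this gives the formula behind the Gross-Vitells method:
\[
P\Big(\max_jR_j\ge z\Big)\le(1+C\cE)\Big[\SP(z)+\frac{e^{-z^2/2}}{2\pi}\sum_{j<M}\arccos\varrho_{j,j+1}\Big].
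\]

For one signal we obtain a better rate over a wider range.

\begin{theorem}[Local \pval{}]\label{thm:local}
Let $M=1$ and $R=R_1$. There are absolute constants $c,C$ such that, if
\[
\Delta_*:=\frac{\log n}{\sqrt m}+\sqrt{\frac d{m^3}}\le c\qquad\text{and}\qquad 1\le z\le c\sqrt m,
\]
then $\SP(z+C\Delta_*)\le P(R\ge z)\le\SP(z-C\Delta_*)$.
\end{theorem}

Thus the normal approximation error $\Delta R(z)$ studied in \cite{VT} has a bound that does not grow with $z$ over this whole range. By contrast, the expansions in \cite{VT} show that for the Wald and score statistics it has a term proportional to $z^2$.

Both theorems remain true, with other constants, if the number of events $N$ is Poisson with mean $n$. The extended likelihood gives the same statistics \eqref{eq:R}. We may therefore condition on $N\in[n/2,2n]$, which changes $m$ by at most a factor of two. The remaining probability is at most $2e^{-n/8}=O(n^{-1}\SP(z+1))$, because $z\le c\sqrt n$.

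\subsection{Derivation}

The two stages are expressed by the following statements, proved in Appendices~\ref{app:elim} and~\ref{app:gauss}.

\begin{proposition}\label{prop:elim}
There are absolute constants $c,C$ such that the following holds. Suppose that $1\le z\le c\sqrt m$ and $L/\sqrt m+\beta\le c$, and put $\Delta=C(L/\sqrt m+\beta)$. Then, for every $j$,
\begin{align*}
P(R_j\ge z,\ T_j<z^2/2-z\Delta)&\le C(nM)^{-5}e^{-z^2/2+z\Delta},\\
P(R_j<z,\ T_j\ge z^2/2+z\Delta)&\le C(nM)^{-5}e^{-z^2/2-z\Delta}.
\end{align*}
\end{proposition}

\begin{proposition}\label{prop:gauss}
Suppose that $z\ge1$, $\cE_0:=(z^2L^9/m)^{1/8}\le c$ and $|y|\le1/2$. Then
\[
P\Big(\max_jT_j\ge z^2/2+y\Big)=P\Big(\max_jG_j\ge z\Big)\big(1+O(\cE_0+|y|)\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Since $\eps L\le\cE_0$, both propositions apply and $z\Delta=O(\cE)$. Sum the bounds of Proposition~\ref{prop:elim} over $j$. This places $P(\max_jR_j\ge z)$ between the two probabilities $P(\max_jT_j\ge z^2/2\pm z\Delta)$, up to an error $O(n^{-5}e^{-z^2/2})$. Relative to $P(\max_jG_j\ge z)\ge\SP(z)\ge ce^{-z^2/2}/z$, this error is $O(\eps)$. Now use Proposition~\ref{prop:gauss} with $y=\pm z\Delta$.
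\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $Y=(T_1-z^2/2)/z$. Under $Q_1$ this is a sum of independent centered terms bounded by $C/\sqrt m$, and its variance is $\sigma^2=1+O(\eps)$. For $|y|\le1$, a change of measure and the Berry-Esseen theorem give
\begin{align*}
P(Y\ge y)&=e^{-z^2/2-zy}\,\E_{Q_1}\big[e^{-z(Y-y)};\,Y\ge y\big]\\
&=e^{-z^2/2-zy}\Big[\int_0^\infty e^{-zt}\,\frac1\sigma\varphi\Big(\frac{y+t}\sigma\Big)dt+O(m^{-1/2})\Big].
\end{align*}
The integral is of exact order $1/z$, and it changes by $O(\eps/z)$ when $\sigma$ is replaced by $1$. Hence $P(Y\ge y)=\SP(z+y)(1+O(\eps))$. By Proposition~\ref{prop:elim},
\[
\SP(z+\Delta)(1-C\eps)\le P(R\ge z)\le\SP(z-\Delta)(1+C\eps).
\]
Since $\varphi(x)/\SP(x)\ge cz$ for $x\ge z-1$, the factors $1\pm C\eps$ are absorbed by a further shift of order $m^{-1/2}$.
\end{proof}

\section{An Illustrative Example}\label{sec:example}

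The need for $z^2/m\to0$ is already seen with two equally likely bins and a known background, where $m=n$. Here $R$ is an increasing function of a binomial count $N_1$, and
\[
P(N_1\ge l+1)\le\frac{n-l}{l+1}\,P(N_1\ge l).
\]
If $z/\sqrt n$ stays bounded away from zero, the tail probability therefore drops by a factor bounded away from one at each attainable level. No continuous function can approximate it there with vanishing relative error.

We now show that the term $z\sqrt{d/m^3}$ describes a real excess of false discoveries. Take $k$ channels with three bins each, and let $b$ be uniform on the $3k$ bins. Label the bins of each channel by $y\in\sqrt{3/14}\,\{3,-1,-2\}$. Then
\[
\E y=0,\qquad \E y^2=1,\qquad \gamma:=\E y^3=\sqrt{243/686},\qquad y^3=\tfrac32y+\gamma .
\]
The function $\psi=y^2-\gamma y-1$ is orthogonal to $1$ and $y$. With $\tau=\frac12-\gamma^2>0$ it satisfies $y\psi=\tau y-\gamma\psi$, so
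\begin{equation}\label{eq:psi}
\E\psi^2=\E[y^2\psi]=\tau,\qquad \E[y\psi^2]=-\gamma\tau .
\end{equation}
Each channel has two background templates supported on it, proportional to $1$ and $1+\psi$. The single signal is $b(1+y)$. All of these are nonnegative. We have $g=y$ and $d=2k$, and we take $m=n/(3k)$, so that $\beta=\sqrt{54}\,k^2n^{-3/2}$.

\begin{theorem}\label{thm:sharp}
In this model, let $m\to\infty$ with $2m\le d\le m^3$ and $1\le z\le m^{1/7}$. Then
\[
\frac{P(R\ge z)}{\SP\big(z-B\sqrt{d/m^3}\big)}\longrightarrow1,\qquad B=\frac{\gamma\tau}{\sqrt{54}}>0 .
\]
In particular, in this range $P(R\ge z)/\SP(z)\to1$ if and only if $z^2d/m^3\to0$. For fixed $z$ this condition is $d=o(n^{3/4})$.
\end{theorem}

\begin{proof}
Put $\nu=z^2+\log n$ and $\eta=\sqrt{\nu/m}$. Since $n\le2m^4$, we have $z^2\eta\to0$ and $e^{-\nu}=o(\SP(z))$. Apply Lemma~\ref{lem:fit} of Appendix~\ref{app:delete} to $V$ and to $V+\R g$. Outside an event of probability $2e^{-\nu}$, the Hessian of $\ell$ in an orthonormal basis is $-n(I+O(\eta))$ along the segment joining the two fits. At the background fit $f^0$ the gradient has only one nonzero coordinate, namely $S=\sum_ig(X_i)/(1+f^0(X_i))$. Therefore
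\begin{equation}\label{eq:RS}
R=n^{-1/2}S\,(1+O(\eta)).
\end{equation}

Condition on the channel totals $N_l$. Outside an event of probability $e^{-\nu}$, they all equal $3m(1+O(\eta))$. Consider one channel with $N$ events, and let $x$ and $w$ be its sample means of $y$ and $\psi$. Except with probability $Ce^{-cm^{1/3}}$ we have $|x|+|w|\le m^{-1/3}$. The union of these exceptional events over the channels has probability $o(\SP(z))$.

By the inverse function theorem and \eqref{eq:psi}, the three relative frequencies can then be written as $\frac13(1+ty)(1+r\psi)$, where
\[
x=t(1+r\tau),\qquad w=r\tau(1-\gamma t).
\]
Set $1+f^0=(kN_l/n)(1+r_l\psi)$ in channel $l$. For any function $F$,
\[
\sum_i\frac{F(X_i)}{1+f^0(X_i)}=\frac n{3k}\sum_{l,y}(1+t_ly)F(l,y).
\]
This vanishes for $F\in V$, so $f^0$ is indeed the background fit. Taking $F=g$ gives $S=(n/k)\sum_lt_l$.

Eliminating $r$ gives $x=t+tw/(1-\gamma t)$, whence
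\[
t=x-xw+xw^2-\gamma x^2w-xw^3+3\gamma x^2w^2-\gamma^2x^3w+O\big((|x|+|w|)^5\big).
\]
By \eqref{eq:psi} we have $\E x=\E[xw]=0$, $\E[xw^2]=-\gamma\tau N^{-2}$ and $\E[x^2w]=\tau N^{-2}$. Also $\E[x^2w^2]=\tau N^{-2}+O(N^{-3})$, while $\E[xw^3]$ and $\E[x^3w]$ are $O(N^{-3})$. Setting $t=0$ on the exceptional event, we obtain
\[
\E t=\gamma\tau N^{-2}+O(N^{-5/2}),\qquad \operatorname{Var}t=N^{-1}+O(N^{-3/2}).
\]

Thus $(\sqrt n/k)\sum_lt_l$ has conditional mean $B\beta(1+O(\eta))$ and variance $1+O(\eta)$. The variables $\sqrt m\,t_l$ are conditionally independent, and uniformly sub-Gaussian because $|t|\le C(|x|+|w|)$. By Cram\'er's theorem \cite[ch.~3]{SS}, the tail of their standardized sum is asymptotic to the normal tail at levels $o(k^{1/6})$. This covers $z\le m^{1/7}$, since $k\ge m$. The claim now follows from \eqref{eq:RS} and $z^2\eta\to0$.
\end{proof}

The number $t_l$ is the estimated signal fraction in channel $l$ when its background is known. The shift in Theorem~\ref{thm:sharp} is thus the second-order bias of the estimator of \cite{VT}, accumulated over the channels.

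\section{Discussion}

For linear template fits, two ratios govern the validity of the random field approximation. The ratio $z^2/m$ compares the claimed significance with the number of events under the narrowest feature. The ratio $z^2d/m^3$ measures the cost of fitting the background. Up to logarithmic factors in the first ratio, their smallness is sufficient for every finite family of signals, and neither condition can be removed in general. No modification of the LR statistic is needed in this range.

The results have several limitations. We have not evaluated the constants, so the theorems give scaling laws and do not certify a numerical \pval{}. The exponent $1/8$ and the powers of the logarithm are not claimed to be optimal. The Gaussian covariance is that of the true background, and we have not analyzed the error made by estimating it. Finally, the proofs use the linearity of \eqref{eq:model} and the absence of constraints on its coefficients. They do not cover nonlinear or misspecified backgrounds.

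\appendix

\section{Effect of Deleting One Event}\label{app:delete}

Write $q(v)=v-\log(1+v)$, with $q=+\infty$ for $v\le-1$. Let the vectors $u_1,\dots,u_N$ span a Euclidean space of dimension at most $d$. Put
\[
J=\sum_ju_ju_j^T,\qquad H_{ij}=u_i^TJ^{-1}u_j,\qquad |\delta|_J^2=\delta^TJ\delta,
\]
and define
\begin{equation}\label{eq:gamma}
\gamma_i=\max_\delta\Big\{-\delta\cdot u_i-\sum_{j\ne i}q(\delta\cdot u_j)\Big\}.
\end{equation}
If $\sum_ju_j=0$, the expression in braces equals $\sum_{j\ne i}\log(1+\delta\cdot u_j)$.

\begin{lemma}\label{lem:delete}
Suppose that $\max_iH_{ii}\le h\le c$. Then \eqref{eq:gamma} has a unique maximizer $\delta_i=-J^{-1}u_i+r_i$, and the following hold.
\begin{itemize}
\item[(a)] $|\delta_i|_J\le4\sqrt h$, and $\sum_i(\be\cdot r_i)^2\le Ch^2\,\be^TJ^{-1}\be$ for every vector $\be$.
\item[(b)] $|\sum_ir_i|_J\le C\sqrt{dh^3}$.
\item[(c)] If $\gamma_i'$ is defined from $u_j'=e^{y_j}u_j$, where all $|y_j|\le1$, then, with $|y|$ the Euclidean norm,
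\[
\Big|\sum_i(\gamma_i'-\gamma_i)\Big|\le C\sqrt{dh^3}\,|y|,\qquad \sum_i(\gamma_i'-\gamma_i)^2\le Ch^2|y|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
A linear change of coordinates makes $J=I$. The objective in \eqref{eq:gamma} is strictly concave and vanishes at zero. If $u_i=0$ its maximizer is zero. Otherwise, on the sphere $|\delta|=4|u_i|$ we have $|\delta\cdot u_j|\le4h$, and the objective is at most $|\delta|^2(1/4-(1-h)/3)<0$. Hence the maximizer exists and $|\delta_i|\le4|u_i|$.

Let $v_{ij}=\delta_i\cdot u_j$, so that $|v_{ij}|\le4\sqrt{H_{ii}H_{jj}}$. Define
\[
A_{ii}=v_{ii},\qquad A_{ij}=\frac{v_{ij}^2}{1+v_{ij}}\quad(j\ne i).
\]
The stationarity equation $u_i+\sum_{j\ne i}u_jv_{ij}/(1+v_{ij})=0$ becomes
\begin{equation}\label{eq:A}
r_i=\sum_jA_{ij}u_j,\qquad\text{so that}\qquad v=(A-I)H .
\end{equation}
Since $\sum_jv_{ij}^2=|\delta_i|^2$, we have $\sum_j|A_{ij}|\le CH_{ii}$. The matrix $H$ is an orthogonal projection, so its $j$th column has squared length $H_{jj}$. By \eqref{eq:A}, $\sum_iv_{ij}^2\le(1+\|A\|)^2H_{jj}$, and thus $\sum_i|A_{ij}|\le Ch(1+\|A\|)^2$. The norm of a matrix is at most the geometric mean of its largest absolute row and column sums. Hence $\|A\|\le Ch(1+\|A\|)$, which gives $\|A\|\le Ch$. This proves (a).

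We next consider the signed column sums $S_j=\sum_iA_{ij}$. Equation \eqref{eq:A} gives
\[
\sum_iv_{ij}^2=H_{jj}(1+O(h)),\qquad v_{jj}=-H_{jj}+\sum_lA_{jl}H_{lj}=-H_{jj}(1+O(h)).
\]
The leading terms cancel in $S_j$:
\[
S_j=v_{jj}+\sum_iv_{ij}^2+O(hH_{jj})=O(hH_{jj}).
\]
Since $\sum_jH_{jj}\le d$, we obtain $|S|^2\le Cdh^3$. Part (b) follows from $\sum_ir_i=\sum_jS_ju_j$.

For (c), use the vectors $e^{ty_j}u_j$ with $0\le t\le1$. Their values of $H_{ii}$ are at most $e^4h$, so the bounds above hold for each $t$. Differentiating \eqref{eq:gamma} at its maximizer gives $d\gamma_i/dt=-(A(t)y)_i$. The sum of these derivatives is $-S(t)\cdot y$, and their Euclidean norm is at most $\|A(t)\|\,|y|$. Integration over $t$ completes the proof.
\end{proof}

In the rest of this appendix and in the next, $N_0=n^4$, $h_N=\ka/N$, and
\[
\Delta_\nu=\nu/\sqrt m+\beta .
\]
We always have $\nu\ge\log n$. Applying the inequalities of Freedman and Bernstein with a fixed multiple of $\nu$ therefore absorbs union bounds over $n^{O(1)}$ events. We do this without further comment.

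\begin{lemma}\label{lem:fit}
Let $X_1,\dots,X_{N_0}$ be independent with law $Q$. Let $\phi$ be a vector of at most $d$ functions with $\E_Q\phi=0$, $\E_Q\phi\phi^T=I$ and $|\phi|^2\le4\ka$. Write $\phi_i=\phi(X_i)$ and $\bar\phi_N=N^{-1}\sum_{i\le N}\phi_i$. Suppose that $\beta\le1$ and $\log n\le\nu\le cm$, and fix a unit vector $\be$. With probability at least $1-e^{-\nu}$, the following hold.
\begin{itemize}
\item[(a)] For every $n\le N\le N_0$, the function $\sum_{i\le N}\log(1+\theta\cdot\phi_i)$ has a unique maximizer $\theta_N$, and
\[
\Big\|N^{-1}\sum_{i\le N}\phi_i\phi_i^T-I\Big\|\le C\sqrt{h_N\nu},\qquad\max_{i\le N}|\theta_N\cdot\phi_i|\le C\sqrt{h_N\nu}.
\]
\item[(b)] For $N=N_0$, the maximum lies in $[0,C\ka\nu]$.
\item[(c)] $\sqrt n\,|\be\cdot(\theta_n-\bar\phi_n)|\le C\Delta_\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The large sample.} Bernstein's inequality gives the matrix bound in (a) for every $N$. It also gives $|\bar\phi_{N_0}|\le C\sqrt{\ka\nu/N_0}$ and, after conditioning on $X_i$,
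\[
\max_{i\le N_0}|\bar\phi_{N_0}\cdot\phi_i|\le C\sqrt{h_{N_0}\nu}.
\]
The sphere argument used in Lemma~\ref{lem:delete} shows that $\theta_{N_0}$ exists and that $|\theta_{N_0}|\le4|\bar\phi_{N_0}|$. The maximum is at most $N_0\theta_{N_0}\cdot\bar\phi_{N_0}$, which proves (b). The score equation at $\theta=\theta_{N_0}$ reads
\[
\sum_i\phi_i\Big(1-\theta\cdot\phi_i+\frac{(\theta\cdot\phi_i)^2}{1+\theta\cdot\phi_i}\Big)=0 .
\]
Since $|\theta\cdot\phi_i|\le C\ka\sqrt{\nu/N_0}$, it yields
\begin{equation}\label{eq:start}
|\theta_{N_0}-\bar\phi_{N_0}|\le C\ka^{3/2}\nu/N_0\le C\sqrt{\nu/N_0}.
\end{equation}
Thus (a) holds at $N_0$.

\emph{Deleting events.} Condition on the unordered sample of size $N_0$, and reveal $X_{N_0},X_{N_0-1},\dots$ in turn. Each step deletes a uniformly chosen one of the $N$ remaining events. Call $N$ \emph{regular} if the matrix bound holds, $\theta_N$ exists, and $\max_{i\le N}|\theta_N\cdot\phi_i|\le1/2$. Stop at the first irregular $N$, or at $n$.

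At a regular $N$, put $u_i=\phi_i/(1+\theta_N\cdot\phi_i)$. Then $\sum_iu_i=0$, the eigenvalues of $J$ lie between $cN$ and $CN$, and $H_{ii}\le Ch_N$. Moreover,
\[
1+(\theta_N+\delta)\cdot\phi_j=(1+\theta_N\cdot\phi_j)(1+\delta\cdot u_j).
\]
Deleting event $i$ therefore moves the maximizer to $\theta_N+\delta_i$, and changes the maximum by
\begin{equation}\label{eq:change}
\gamma_i-\log(1+\theta_N\cdot\phi_i).
\end{equation}

Let $\be'$ be a unit vector determined by the unordered sample. By Lemma~\ref{lem:delete}(a) and (b), the increment of $\be'\cdot\theta_N$ is bounded by $C\sqrt\ka/N$. Its conditional variance is at most $C/N^2$, and its conditional mean is at most $C\sqrt{d\ka^3}/N^3$ in absolute value. Freedman's inequality, applied to the stopped process for each terminal index, shows that at every $N$ reached
\[
|\be'\cdot(\theta_N-\theta_{N_0})|\le C\Big(\sqrt{\frac\nu N}+\frac{\nu\sqrt\ka}N+\frac{\sqrt{d\ka^3}}{N^2}\Big)\le C\sqrt{\frac\nu N}.
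\]
Here we used $\ka\nu\le n$ and $d\ka^3=\beta^2n^3\le n^3$. Take $\be'$ parallel to each $\phi_i$ with $i\le N_0$. At every $N$ reached we find $\max_i|\theta_N\cdot\phi_i|\le C\sqrt{h_N\nu}\le1/2$. No irregular $N$ is therefore reached, and (a) is proved.

\emph{Linearization.} Now stop as soon as a bound in (a) fails. The mean $\bar\phi_N$ is an exact martingale under deletion, so the increments of $\be\cdot(\theta_N-\bar\phi_N)$ have the conditional means bounded above. Up to a term that does not depend on the deleted event $i$, the increment is
\[
\be\cdot r_i+\be\cdot\Big(\frac{\phi_i}{N-1}-J^{-1}u_i\Big).
\]
By (a), $\|NJ^{-1}-I\|\le C\sqrt{h_N\nu}$ and $u_i=\phi_i(1+O(\sqrt{h_N\nu}))$. Together with Lemma~\ref{lem:delete}(a), this bounds the displayed quantity by $Ch_N\sqrt{\nu/N}$, and its sum of squares over $i$ by $Ch_N\nu/N$. The conditional variance is thus at most $C\ka\nu/N^3$. Freedman's inequality and \eqref{eq:start} give (c).
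\end{proof}

\section{Elimination of the Background Parameters}\label{app:elim}

We prove Proposition~\ref{prop:elim}. Drop the index $j$ and put $Y=(T-z^2/2)/z$. Consider the spaces
\[
U_0=V,\qquad U_1=V/p,\qquad U_2=(V+\R g)/p .
\]
All three consist of functions with mean zero \emph{under $Q$}. For $U_1$ and $U_2$ this follows from $dQ=p\,dP$. For $U_0$ it follows from $g\perp V$. By \eqref{eq:m} and \eqref{eq:a}, their $Q$-orthonormal bases satisfy the hypotheses of Lemma~\ref{lem:fit}. Let $\Lambda_k=\max_{U_k}\ell$. Since $p+f=p(1+f/p)$,
\begin{equation}\label{eq:split}
R^2/2=z^2/2+zY+(\Lambda_1-\Lambda_0)+(\Lambda_2-\Lambda_1).
\end{equation}

Let $5L\le\nu\le11L+3z^2$. By choosing $c$ small in the proposition, we make $\eps$ and $\nu/m$ as small as we wish and ensure that $\Delta_\nu\le z$. In Steps 1 to 3 the events have law $Q$, and all statements hold together outside an event of probability $e^{-\nu}$.

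\medskip\noindent\emph{Step 1: $|\Lambda_1-\Lambda_0|\le Cz\Delta_\nu$.}
We may assume $V\ne\{0\}$. Extend the sample to size $N_0$. For $n\le N\le N_0$, let $f^0$ and $f^1$ be the fits in $U_0$ and $U_1$ to the first $N$ events. By Lemma~\ref{lem:fit}, both are $O(\sqrt{h_N\nu})$ at these events. Write $|F|_N^2=\sum_{i\le N}F(X_i)^2$.

Let $\phi$ be a $Q$-orthonormal basis of $V$, and put $w=1-1/p$. Then $\E_Q[w\phi]=a\E[g\phi]=0$. Since $|w|\le C\eps$, $\E_Qw^2\le Ca^2$, and $a^2\ka$ is of order $\eps^2$, Bernstein's inequality gives
\begin{equation}\label{eq:w}
|w|_N\le Ca\sqrt N,\qquad\Big|\sum_{i\le N}w(X_i)\phi_i\Big|\le C\eps\sqrt{N\nu}.
\end{equation}

The function $F=pf^1-f^0$ belongs to $V$, and $f^1-f^0=F/p-wf^0$. Subtracting the score equation of $U_1$ in the direction $F/p$ from that of $U_0$ in the direction $F$ gives
\[
0=\sum\frac{F\,(F/p-wf^0)}{(1+f^0)(1+f^1)}+\sum Fw-\sum\frac{Fwf^1}{1+f^1},
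\]
with sums over the first $N$ events. The coefficient vector of $F$ has length at most $C|F|_N/\sqrt N$. So \eqref{eq:w} and the Cauchy-Schwarz inequality give
\[
|F|_N^2\le C|F|_N\big(\eps\sqrt\nu+|w|_N\sqrt{h_N\nu}\big)\le C|F|_N\,\eps\sqrt\nu .
\]
It follows that $|F|_N\le C\eps\sqrt\nu$ and $\sup|F|\le C\sqrt{h_N}\,|F|_N\le C\eps$. The numbers
\[
D_i=\log(1+f^1(X_i))-\log(1+f^0(X_i))
\]
therefore satisfy
\begin{equation}\label{eq:D}
\sum_{i\le N}D_i^2\le C\eps^2\nu,\qquad\max_{i\le N}|D_i|\le C\eps .
\end{equation}

Let $W_N=\sum_{i\le N}D_i$, so that $W_n=\Lambda_1-\Lambda_0$. Delete events as in Lemma~\ref{lem:fit}, stopping if any of the preceding bounds fails. The vectors of Lemma~\ref{lem:delete} for the two fits are
\[
u_i=\frac{\phi_i}{1+f^0(X_i)},\qquad u_i'=e^{y_i}u_i,\qquad y_i=-D_i-\log p(X_i).
\]
By \eqref{eq:w} and \eqref{eq:D}, $|y_i|\le1$ and $|y|\le Ca\sqrt N$. By \eqref{eq:change}, deleting event $i$ gives
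\[
\frac{W_{N-1}}{N-1}-\frac{W_N}N=\frac{(W_N/N-D_i)+(\gamma_i'-\gamma_i)}{N-1}.
\]
The first bracket averages to zero over $i$. Lemma~\ref{lem:delete}(c) therefore bounds the conditional mean of this increment by $Ca\sqrt{d\ka^3}/N^3$. It also gives $\sum_i(\gamma_i'-\gamma_i)^2\le Ch_N^2a^2N\le C\eps^2$. With \eqref{eq:D}, the increment is thus bounded by $C\eps/N$, and its conditional variance by $C\eps^2\nu/N^3$. Freedman's inequality and Lemma~\ref{lem:fit}(b) now yield
\[
|W_n|\le\frac{Cn\ka\nu}{N_0}+C\eps\nu+\frac{Ca\sqrt{d\ka^3}}n\le C(\eps\nu+z\beta)=Cz\Delta_\nu .
\]

\medskip\noindent\emph{Step 2: the signal direction.}
Let $v/p$ be the $Q$-orthogonal projection of $g/p$ on $U_1$. From $\E[v^2/p]=\E[gv/p]=-\E[gvw]$ we get $\|v\|\le C\eps$. The $Q$-unit vector of $U_2$ orthogonal to $U_1$ is then
\[
\psi=\frac{g-v}{\sigma p},\qquad\sigma=1+O(\eps).
\]
Let $f^2$ be the fit in $U_2$ to the first $n$ events. Its coordinate along $\psi$ is $\sigma(\hat a-a)$. Put $x=\sqrt n\,\sigma(\hat a-a)$. By Lemma~\ref{lem:fit}(c), $x=n^{-1/2}\sum_{i\le n}\psi(X_i)+O(\Delta_\nu)$.

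The function $\psi-\sqrt n\,(\log p-K(a))/z$ has mean zero under $Q$, norm $O(\eps)$, and supremum $O(\eps\sqrt\ka)$. Bernstein's inequality therefore gives
\begin{equation}\label{eq:x}
|x|\le C\sqrt\nu,\qquad|x-Y|\le\omega:=C(\eps\sqrt\nu+\Delta_\nu),\qquad\text{where }\omega^2\le Cz\Delta_\nu .
\end{equation}
The function $f^2-x\psi/\sqrt n$ belongs to $U_1$. Using the score equation at $f^2$, we obtain
\begin{equation}\label{eq:quad}
0\le\Lambda_2-\Lambda_1\le\sum_{i\le n}q\Big(-\frac{x\psi(X_i)}{\sqrt n\,(1+f^2(X_i))}\Big)\le0.6\,x^2 .
\end{equation}
The last step uses Lemma~\ref{lem:fit}(a) and $|x\psi|/\sqrt n\le C\sqrt{\nu/m}$.

\medskip\noindent\emph{Step 3: comparison of the rejection regions.}
We claim that, for an absolute constant $C_1$,
\begin{equation}\label{eq:implic}
Y\ge C_1\Delta_\nu\ \Longrightarrow\ R\ge z\ \Longrightarrow\ Y\ge-C_1\Delta_\nu .
\end{equation}
If $Y\ge C_1\Delta_\nu$, then by Step 1 the profile log-likelihood at $a$ exceeds its value at zero by $T+\Lambda_1-\Lambda_0\ge z^2/2$. It is concave, so $\hat a>0$ and $R\ge z$.

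Suppose next that $R\ge z$ and $Y<0$. By \eqref{eq:split}, \eqref{eq:quad} and Step 1,
\[
z|Y|\le Cz\Delta_\nu+0.6\,x^2 .
\]
If $|Y|\le10\omega$, then $x^2\le Cz\Delta_\nu$ by \eqref{eq:x}. Otherwise $x<0$ and $|x|\le1.1|Y|$. In that case $\hat a>0$ also gives $|x|\le\sigma a\sqrt n\le1.1z$, so $0.6\,x^2\le0.73\,z|Y|$. In both cases $|Y|\le C\Delta_\nu$, which proves \eqref{eq:implic}.

\medskip\noindent\emph{Step 4: return to the null hypothesis.}
For the first $n$ events, $dP/dQ=e^{-z^2/2-zY}$. Put $\nu_0=5L$ and $\Delta=5C_1(L/\sqrt m+\beta)\ge C_1\Delta_{\nu_0}$. The second bound of the proposition follows at once from \eqref{eq:implic} with $\nu=\nu_0$.

For the first bound, let $A_\nu=\{R\ge z,\ Y<-C_1\Delta_\nu\}$, so that $Q(A_\nu)\le e^{-\nu}$. Then
\[
P(A_\nu\setminus A_{\nu+1})\le\exp\big(-z^2/2+C_1z\Delta_{\nu+1}-\nu\big).
\]
Since $C_1z(\Delta_{\nu+1}-\Delta_\nu)=C_1\eps\le1/2$, these bounds decrease geometrically. Let $\nu_1=\nu_0+\lceil\nu_0+3z^2\rceil$. Their sum over $\nu=\nu_0,\dots,\nu_1-1$ is at most $Ce^{-z^2/2+z\Delta-\nu_0}$. Finally, $\E_Qe^{-2T}=(\E[1/p])^n\le e^{2z^2}$, so the Cauchy-Schwarz inequality gives
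\[
P(A_{\nu_1})\le e^{z^2-\nu_1/2}\le e^{-z^2/2-\nu_0}.
\]
Adding these bounds gives the required estimate of $P(A_{\nu_0})$. \qed

\section{Comparison with the Gaussian Field}\label{app:gauss}

We prove Proposition~\ref{prop:gauss}. Put $u=z^2/2$, $T_k^*=zG_k-u$, and $\pi(v)=P(\max_kT_k^*\ge v)$.

We first recall a known property of Gaussian maxima; see \cite{CCK2}. After repeated coordinates are removed, $\max_kG_k$ has density
\[
\varphi(x)\sum_jP\big(G_k-\varrho_{jk}G_j\le x(1-\varrho_{jk})\text{ for all }k\big).
\]
The sum is nondecreasing in $x$. The hazard rate of the maximum is therefore at most $\varphi(x)/\SP(x)\le x+1$ for $x\ge0$. Hence
\begin{equation}\label{eq:hazard}
\pi(v)=\pi(u)\big(1+O(|v-u|)\big)\quad\text{for }|v-u|\le1,\qquad\pi(u)\ge ce^{-u}/z .
\end{equation}

Let $\lambda=(\eps\sqrt L)^{-1/4}$, so that $L/\lambda=\cE_0$ and $\lambda\ge2L$. Fix $v$ with $|v-u|\le1$, and define for $t\in\R^M$
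\[
\Sigma(t)=\sum_ke^{\lambda(t_k-v)},\qquad\chi(t)=\frac{\Sigma(t)}{1+\Sigma(t)},\qquad\Psi(t)=\frac{\chi(t)}{\sum_ke^{t_k}} .
\]
Since $\chi\le\Sigma^{1/\lambda}\le\sum_ke^{t_k-v}$, we have $\Psi\le e^{-v}$. Let $\E_j$ denote expectation after tilting by $e^{T_j}$ or by $e^{T_j^*}$, as appropriate. Then
\begin{equation}\label{eq:SY}
\E\chi(T)=\sum_j\E_j\Psi(T),\qquad\E\chi(T^*)=\sum_j\E_j\Psi(T^*).
\end{equation}
Under $\E_j$ the events have law $Q_j$, and $T^*$ is Gaussian with means $z^2\varrho_{jk}-u$ and covariances $z^2\varrho_{kl}$. In Steps 1 to 4 we fix $j$ and prove
\begin{equation}\label{eq:goal}
\E_j\Psi(T)=\big(1+O(\cE_0)\big)\,\E_j\Psi(T^*)+O\big(e^{-u}(nM)^{-3}\big).
\end{equation}
We call terms of the last order \emph{negligible}.

\medskip\noindent\emph{Step 1: the summands.}
Let $a_0=z/\sqrt n\le\eps$ and $\delta_k=\|g_k-g_j\|$, so that $\varrho_{jk}=1-\delta_k^2/2$. We have $K_k(a)=a^2/2+\E r(ag_k)$, where $r(x)=(1+x)\log(1+x)-x-x^2/2$ satisfies $|r'(x)|\le x^2$ near zero. Hence $|K_k(a_j)-K_j(a_j)|\le Ca_0^2\eps\delta_k$. Since $K_k(a_k)=K_j(a_j)$ and $K_k'\ge ca_0$ between $a_j$ and $a_k$, it follows that $|a_k-a_j|\le Ca_0\eps\delta_k$. Therefore
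\begin{equation}\label{eq:e}
\log p_k=a_0g_k+e_k,\qquad\|e_j\|\le Ca_0\eps,\qquad\|e_k-e_j\|\le Ca_0\eps\delta_k ,
\end{equation}
where $e_k=(a_k-a_0)g_k-q(a_kg_k)$. For the means we obtain
\begin{equation}\label{eq:means}
\E_jT_j=u,\qquad\E_j(T_k-T_j)=-n\,\E_jq(p_k/p_j-1)=-\tfrac12z^2\delta_k^2\,(1+O(\eps)).
\end{equation}
The same formulas hold for $T^*$ without the error term.

\medskip\noindent\emph{Step 2: distant signals.}
Let $D=C_2\sqrt L$, with $C_2$ a large absolute constant. Suppose that $z\delta_k>D$. The difference $T_k-T_j$ has variance $O(z^2\delta_k^2)$ and summands $O(\eps)$. By \eqref{eq:means} and Bernstein's inequality, it exceeds $-D^2/6$ with probability at most $2e^{-cD^2}$. The same holds for $T^*$.

Outside these events, omitting all such $k$ from the two sums that define $\Psi$ changes it by a factor $1+O(Me^{-D^2/6})$. Both versions of $\Psi$ are at most $e^{-v}$, so the omission has a negligible effect on \eqref{eq:goal}. From now on, all vectors are indexed by those $k$ with $z\delta_k\le D$.

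\medskip\noindent\emph{Step 3: derivatives.}
Let $w(t)$ be the sum of the two probability vectors proportional to $(e^{t_k})$ and $(e^{\lambda t_k})$, and put $|y|_t^2=\sum_kw_k(t)y_k^2$. The derivatives of $\log\sum_ke^{t_k}$ and of $\log\Sigma$ are cumulants with respect to these probability vectors, multiplied in the second case by powers of $\lambda$. Also, $\log\chi$ is a function of $\log\Sigma$ whose first three derivatives are bounded. For $r\le3$ it follows that
\begin{equation}\label{eq:Psi}
\big|\Psi^{(r)}(t)[y^1,\dots,y^r]\big|\le C\lambda^r\Psi(t)\prod_{l\le r}\|y^l\|_\infty ,
\end{equation}
and up to two of the maximum norms may be replaced by $|\cdot|_t$. A shift of $t$ by $y$ changes $\Psi$ and each $w_k$ by a factor of at most $e^{C\lambda\|y\|_\infty}$.

Write $T=\sum_i\xi_i$ with $\xi_i=(\log p_k(X_i))_k$. Write $T^*=\sum_i\xi_i^*$ with independent, identically distributed Gaussian terms, independent of the $\xi_i$. Define
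\[
S_i=\sum_{l<i}\xi_l^*+\sum_{l>i}\xi_l,\qquad\Theta_i(y)=\E_j\Psi(S_i+y).
\]
Let $\bm\varrho=(\varrho_{jk})_k$, and decompose any vector as $y=y_j\bm\varrho+y^\perp$. The Gaussian part of $S_i$ contains a summand $\sigma_i\zeta\bm\varrho$, where $\sigma_i^2=z^2(i-1)/n$ and $\zeta$ is standard normal and independent of the rest of $S_i$. Put
\[
\eta=e^{-v}\,\E[1+\zeta^2;\,|\zeta|>D],\qquad\bar\Theta_i=\Theta_i(0)+\eta .
\]
Then $\eta$ is negligible, and $\E_j[(1+\zeta^2)\Psi(S_i)]\le CD^2\bar\Theta_i$. Define also
\[
\lambda_i=\min\Big(\lambda,\frac D{\sigma_i}\Big),\qquad\omega_k=\frac{\E_j[\Psi(S_i)w_k(S_i)]}{\bar\Theta_i},\qquad\|y\|_{(i)}^2=\lambda_i^2y_j^2+\lambda^2\sum_k\omega_k(y_k^\perp)^2 ,
\]
so that $\sum_k\omega_k\le2$. We claim that, for $0\le t\le1$,
\begin{equation}\label{eq:Theta}
\begin{aligned}
|\Theta_i'(0)[y]|&\le C\bar\Theta_i\,\lambda\|y\|_\infty,\\
|\Theta_i''(0)[y,y']|&\le C\bar\Theta_i\,\|y\|_{(i)}\|y'\|_{(i)},\\
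|\Theta_i'''(ty)[y,y,y]|&\le C\bar\Theta_i\,\lambda\|y\|_\infty\, e^{C\lambda\|y\|_\infty}\|y\|_{(i)}^2 .
\end{aligned}
\end{equation}
The first line is immediate from \eqref{eq:Psi}. For the others, decompose the first two arguments into their $\bm\varrho$ and $\perp$ parts. If $\lambda_i=\lambda$, apply \eqref{eq:Psi} directly, with $\|\bm\varrho\|_\infty\le1$.

If $\lambda_i<\lambda$, first integrate by parts in $\zeta$. This replaces one derivative along $\bm\varrho$ by the factor $\zeta/\sigma_i$, or two such derivatives by $(\zeta^2-1)/\sigma_i^2$. Then apply \eqref{eq:Psi} to the remaining derivatives, measuring the $\perp$ parts in $|\cdot|_{S_i}$. The Cauchy-Schwarz inequality and the bound on $\E_j[(1+\zeta^2)\Psi(S_i)]$ give \eqref{eq:Theta}.

\medskip\noindent\emph{Step 4: replacement.}
Put $B_i=(z^2\lambda_i^2+\lambda^2D^2)/n$. We compare the Taylor expansions of $\E_j\Theta_i(\xi_i)$ and $\E_j\Theta_i(\xi_i^*)$ about zero.

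By \eqref{eq:means}, the two mean vectors differ by $O(\eps D^2/n)$ in each coordinate. The linear terms therefore differ by $O(\bar\Theta_i\eps B_i)$.

For the quadratic terms, let $\bm g=a_0(g_k)_k$ and $\xi=(\log p_k)_k$, regarded as random vectors under $P$. Since $\|g_k-\varrho_{jk}g_j\|\le\delta_k$, equation \eqref{eq:e} gives
\[
\E\|\bm g\|_{(i)}^2\le CB_i,\qquad\E\|\sqrt{p_j}\,\xi-\bm g\|_{(i)}^2\le C\eps^2B_i .
\]
The second moment matrix of $\xi_i$ under $\E_j$ is that of $\sqrt{p_j}\,\xi$ under $P$. The second moment matrix of $\xi_i^*$ is $\E[\bm g\bm g^T]+\mu\mu^T$, where $\mu=\E_j\xi_i^*$. Here $\mu_j=a_0^2/2$ and $\mu_k^\perp=-a_0^2\delta_k^2/4$, so $\|\mu\|_{(i)}^2\le C\eps^2B_i$. By \eqref{eq:Theta}, the quadratic terms also differ by $O(\bar\Theta_i\eps B_i)$.

For the remainders, note that $\|\xi_i\|_\infty\le C\eps$, and that $\|\xi_i^*\|_\infty/(\eps\sqrt L)$ is sub-Gaussian with an absolute constant. Moreover, $\E_j\|\xi_i\|_{(i)}^2\le CB_i$ and, by Gaussianity, $\E_j\|\xi_i^*\|_{(i)}^4\le CB_i^2$. Since $\lambda\eps\sqrt L=\lambda^{-3}\le1$, both remainders are $O(\bar\Theta_i\lambda^{-3}B_i)$.

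Let $x_i=\E_j\Theta_i(\xi_i)+\eta$ for $i\le n$, and let $x_{n+1}=\E_j\Psi(T^*)+\eta$. Then $x_1=\E_j\Psi(T)+\eta$ and $x_{i+1}=\E_j\Theta_i(\xi_i^*)+\eta$. Because $\lambda\|\xi_i\|_\infty\le C$, we have $\bar\Theta_i\le Cx_i$. The three estimates above thus give
\[
|x_{i+1}-x_i|\le C\lambda^{-3}B_i\,x_i .
\]
Finally,
\[
\sum_{i\le n}B_i\le\lambda^2D^2+\lambda^2a_0^2+D^2\sum_{i=2}^n\frac1{i-1}\le C\lambda^2L .
\]
Hence $x_{n+1}=x_1(1+O(L/\lambda))$, which is \eqref{eq:goal}.

\medskip\noindent\emph{Step 5: removing the smoothing.}
Summing \eqref{eq:goal} over $j$ in \eqref{eq:SY} gives
\[
\E\chi(T)=(1+O(\cE_0))\,\E\chi(T^*)+O(e^{-u}n^{-3}).
\]
Let $y_0=10L/\lambda\le1/4$. If $\max_kt_k\ge v+y_0$, then $\chi(t)\ge1-e^{-10L}$. If $\max_kt_k<v-y_0$, then $\chi(t)\le e^{-5L}\sum_ke^{t_k-v}$. Since $\E e^{T_k}=1$, we obtain
\[
(1-e^{-10L})\,P\Big(\max_kT_k\ge v+y_0\Big)\le\E\chi(T)\le P\Big(\max_kT_k\ge v-y_0\Big)+Me^{-v-5L}.
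\]
The same inequalities hold for $T^*$. Take $v=u+y-y_0$ for the upper bound and $v=u+y+y_0$ for the lower bound. By \eqref{eq:hazard}, the additive errors are $O(\eps\,\pi(u))$ and $\pi(u+y\pm2y_0)=\pi(u)(1+O(\cE_0+|y|))$. This proves Proposition~\ref{prop:gauss}. \qed

\end{document}
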